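\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\tilde{O}}

\begin{document}

\begin{center}
{\large\bf Randomized Momentum with a Hyperparameter Close to One Beats the Subgradient Rate and Enlarges the Critical Batch Size without Smoothness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
For nonsmooth losses, the known guarantees for momentum methods have the same rate $K^{-1/2}$ in the number of steps $K$ as stochastic gradient descent (SGD), however large the batch is. We show that momentum can do better. We multiply the learning rate $\alpha$ and the parameter $1-\beta_1$ of the usual recursion by a common exponential random variable. In dimension $d$, the error term that batching cannot remove then drops from $G^2\alpha$ to $G^2\alpha(d^2(1-\beta_1))^{1/3}$, up to logarithms. This holds for every $G$-Lipschitz convex loss and for differences of Lipschitz convex functions, and the exponent $1/3$ is sharp. With batch size $b$ and logarithmically many restarts, a convex loss is minimized to accuracy $\epsilon$ in $\tO(\sigma^2b^{-1}\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$ steps. SGD needs $\Omega(\epsilon^{-2})$ steps already in the plane, for every batch size and learning rate schedule. The critical batch size therefore exceeds that of SGD by a factor of order at least $(d\epsilon)^{-1/2}$. For nonconvex losses in fixed dimension, the number of large-batch steps needed for $(\delta,\epsilon)$-stationarity falls from $\delta^{-1}\epsilon^{-3}$ to $\delta^{-1}\epsilon^{-5/2}$. The proof runs the optimizer backward in time and uses the fact that it nearly preserves volume when $\beta_1$ is close to one.

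\section{Introduction}\label{sec:1}
\subsection{Background}
Experiments show that the number of steps $K$ needed to train a network is inversely proportional to the batch size $b$ up to a \emph{critical batch size}, and that momentum raises this threshold \cite{shallue,zhang2019}. Existing explanations rely on smoothness. They concern accelerated methods for smooth convex losses \cite{cotter}, or quadratic and regression models \cite{zhang2019,garg,morwani,wang}.

Iiduka \cite{iiduka} studied the question without assuming a Lipschitz gradient. For SGD, Momentum, and Adam, he bounded a variational inequality (VI) measure by an expression
\begin{align}\label{form}
\frac{C_1}{K}+\frac{C_2}{b}+C_3,
\end{align}
and obtained a critical batch size by minimizing the resulting stochastic first-order oracle (SFO) complexity $Kb$. For SGD with learning rate $\alpha$ and gradient bound $G$, one has $C_3=G^2\alpha/2$. His values of $C_3$ for Momentum and Adam contain a further term that does not vanish as $\beta_1\to1$, so they give no advantage over SGD at high accuracy.

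Sharper analyses show that momentum methods match the rate $K^{-1/2}$ of SGD on Lipschitz convex losses \cite{shikhman,anytime}. On Lipschitz nonconvex losses, they find a $(\delta,\epsilon)$-stationary point \cite{zhang2020} in $O((G^2+\sigma^2/b)\delta^{-1}\epsilon^{-3})$ steps \cite{cmo,zc}. In both cases, batches larger than $\sigma^2/G^2$ bring no further gain.

The rate $K^{-1/2}$ cannot be improved by a bound independent of the dimension $d$ \cite{ny}. Dimension-dependent improvements are known for other kinds of algorithms. Randomized smoothing takes $O(d^{1/4}/\epsilon)$ steps, but it queries many different points per step, and its SFO complexity remains of order $(G^2+\sigma^2)/\epsilon^2$ \cite{dbw}. Cutting-plane methods take far fewer steps \cite{ny,davis,marsden}, but store on the order of $d^2$ numbers. The version in \cite{bzj} with nearly linear memory makes exponentially many queries in $d$; see \cite{ws} for this trade-off. We know of no earlier proof that a momentum method beats $K^{-1/2}$ on all Lipschitz convex losses, even for $d=2$.

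\subsection{Motivation}
\subsubsection{Hyperparameter close to one}
Networks with ReLU activations have nonsmooth losses and are trained with $\beta_1$ close to one. Our first question is whether this choice can make $C_3$ in \eqref{form} \emph{smaller} than it is for SGD.

\subsubsection{Critical batch size}
A larger batch permits a larger learning rate only until $C_3$ dominates $C_2/b$. Hence $C_3$ determines where perfect scaling ends. Our second question is whether momentum provably exploits larger batches than SGD in the absence of smoothness.

\subsection{Contribution}
We answer both questions affirmatively for Algorithm \ref{algo}, which is the Momentum recursion with randomly scaled hyperparameters. It stores two vectors and evaluates one mini-batch gradient per step. Its coefficients are drawn independently of the observed gradients. Table \ref{table} summarizes the comparison with SGD.

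\begin{table}[ht]
\centering
\caption{Comparison up to constant and logarithmic factors. The last two rows concern convex losses with a minimizer within distance $D$ and $\epsilon\le GD/(2d)$; they allow restarts. The bounds for SGD are tight.}\label{table}
\vspace{2mm}
\begin{tabular}{lcc}
\toprule
 & SGD & Algorithm \ref{algo}\\
\midrule
$C_2$ & $\sigma^2\alpha$ & $\sigma^2\alpha$\\[1mm]
$C_3$ & $G^2\alpha$ & $G^2\alpha\,(d^2(1-\beta_1))^{1/3}$\\[2mm]
Steps & $\dfrac{\sigma^2D^2}{b\epsilon^2}+\left(\dfrac{GD}{\epsilon}\right)^2$
& $\dfrac{\sigma^2D^2}{b\epsilon^2}+\sqrt d\left(\dfrac{GD}{\epsilon}\right)^{3/2}$\\[4mm]
Critical batch size & $\dfrac{\sigma^2}{G^2}$ & at least $\dfrac{\sigma^2}{G^2}\sqrt{\dfrac{GD}{d\epsilon}}$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Advantage of a hyperparameter close to one}
Theorem \ref{thm:main} multiplies $C_3$ by a factor that vanishes as $\beta_1\to1$, for convex and nonconvex losses. Theorem \ref{thm:sharp} shows that its power of $1-\beta_1$ cannot be improved.

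\subsubsection{Critical batch size}
Theorem \ref{thm:steps} gives the resulting numbers of steps. Theorem \ref{thm:sgd} shows that no choice of learning rates lets SGD match them. For fixed $d\ge2$, the ratio of the two critical batch sizes is thus unbounded as $\epsilon\to0$.

\subsubsection{Relation to earlier techniques}
Exponential scaling of the learning rate was used for nonsmooth losses by Zhang and Cutkosky \cite{zc}, following \cite{cmo}. Exponential clocks also underlie continuized acceleration for smooth losses \cite{even,hermant}. The description of momentum as averaging is standard \cite{shikhman,anytime}. Our new step is to apply the integration-by-parts identity of the exponential distribution \emph{backward in time}, at a cost measured by the volume that the optimizer contracts. This step is inspired by time-reversal arguments in probability \cite{lz} and statistical mechanics \cite{jar}.

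\section{Nonconvex Optimization and Deep Learning Optimizers}\label{sec:2}
\subsection{Nonsmooth nonconvex optimization}
We minimize a loss $f\colon\R^d\to\R$ from a given point $\bar\theta$. Let $f^\star:=\inf f$ and $\Delta:=f(\bar\theta)-f^\star$. Norms are Euclidean and logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, and $\tO$ hides logarithmic factors.

A point $\theta$ is \emph{$(\delta,\epsilon)$-stationary} if some convex combination of gradients at points within distance $\delta$ of $\theta$ has norm at most $\epsilon$.

\subsection{Deep learning optimizers}
\subsubsection{Conditions}
\begin{enumerate}
\item[(C1)] $f$ is $G$-Lipschitz and bounded below. We put $\nabla f:=0$ on the null set where $f$ is not differentiable.
\item[(C2)] The oracle $\mathsf G_\xi(\theta)$ is jointly measurable. Wherever $f$ is differentiable, $\E_\xi[\mathsf G_\xi(\theta)]=\nabla f(\theta)$ and $\E_\xi\|\mathsf G_\xi(\theta)-\nabla f(\theta)\|^2\le\sigma^2$.
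\item[(C3)] The batch $B_k$ consists of $b$ fresh independent samples $\xi_{k,i}$, and $\nabla f_{B_k}(\theta):=b^{-1}\sum_{i=1}^b\mathsf G_{\xi_{k,i}}(\theta)$.
\end{enumerate}

\subsubsection{Randomized Momentum}
Throughout the paper,
\[
\gamma:=1-\beta_1,\qquad \bar G^2:=G^2+\sigma^2/b .
\]

\begin{algorithm}[ht]
\caption{Randomized Momentum}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $\bar\theta\in\R^d$, $\alpha>0$, $\gamma=1-\beta_1\in(0,1/2]$, $b$, $K$
\STATE Draw $\theta_0\sim\mathcal N(\bar\theta,\alpha^2\gamma^2\bar G^2I/d)$ and $m_0\sim\mathcal N(0,\gamma^2\bar G^2I/d)$ independently
\FOR{$k=0,\dots,K-1$}
\STATE Draw an independent exponential random variable $s_k$ with mean $1$
\STATE $\theta_{k+1}:=\theta_k-\alpha s_km_k$
\STATE $m_{k+1}:=(1-\gamma s_k)m_k+\gamma s_k\nabla f_{B_{k+1}}(\theta_{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Setting $s_k\equiv1$ gives the usual Momentum recursion. The initial perturbation has the size of the contribution of one gradient to one step. We use the performance measure
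\[
\mathrm{VI}(K,\theta):=\frac1K\sum_{k=1}^K\E\big[s_{k-1}\ip{\nabla f(\theta_k)}{\theta_k-\theta}\big],
\]
which is the measure of \cite{iiduka} with each term weighted by its relative learning rate.

\subsubsection{Assumption}
\begin{enumerate}
\item[(A1)] There is a convex $G$-Lipschitz function $\psi$ such that $\psi+f$ and $\psi-f$ are convex.
\end{enumerate}
If $f$ is convex, (A1) holds with $\psi=f$. If $f=f_1-f_2$ with $f_1,f_2$ convex and $(G/2)$-Lipschitz, it holds with $\psi=f_1+f_2$. The empirical loss of a ReLU network with a $C^2$ criterion is a difference of convex functions \cite{hartman}. On any prescribed ball it therefore coincides with a function satisfying (C1) and (A1) for some $G$. The algorithm does not use $\psi$, and we do not assume that the iterates are bounded.

\section{Our Results}\label{sec:3}
All theorems are proved in Appendix \ref{app}.

\begin{thm}\label{thm:main}
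Suppose that (C1)--(C3) and (A1) hold, that $K\ge4$, and that
\begin{align}\label{range}
\gamma\ge\frac1K,\qquad \chi:=\big(d^2\gamma\log^4K\big)^{1/3}\le1 .
\end{align}
Then Algorithm \ref{algo} satisfies the following for every $\alpha>0$ and every $b\ge1$.

{\em (i) [Upper bound of VI]} For all $\theta\in\R^d$,
\begin{align}\label{U}
\mathrm{VI}(K,\theta)\le U(\theta):=\frac{\|\bar\theta-\theta\|^2}{2\alpha K}+\frac{4\Delta}{\gamma K}+C\alpha\left(\frac{\sigma^2}{b}+\chi G^2\right).
\end{align}

{\em (ii) [Convex losses]} If $f$ is convex and has a minimizer $\theta^\star$, then
\[
\frac1K\sum_{k=0}^{K-1}\E[f(\theta_k)-f^\star]\le U(\theta^\star),\qquad
\max_{k\le K}\E\|\theta_k-\theta^\star\|^2\le2\alpha K\,U(\theta^\star).
\]

{\em (iii) [Momentum and gradient variation]}
\[
\frac1K\sum_{k=0}^{K-1}\E\left[\frac{\|m_k\|^2}{\gamma}+s_k\|\nabla f(\theta_{k+1})-\nabla f(\theta_k)\|^2\right]
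\le C\left(\frac{\Delta}{\alpha\gamma K}+\frac{\sigma^2}{b}+\chi G^2\right).
\]
\end{thm}

\subsection{Advantage of a hyperparameter close to one}
Inequality \eqref{U} has the form \eqref{form} with $C_3=C\chi G^2\alpha$. Moving $\beta_1$ toward one reduces $C_3$ and leaves $C_2$ unchanged. The price is the transient term $\Delta/(\gamma K)$.

The mechanism is as follows. The usual analysis of momentum contains a positive term proportional to $\|\nabla f\|^2$, which produces $G^2\alpha$. It also contains the linearization error of $f$ between consecutive iterates, which is normally discarded. These two terms would cancel on average if $s_k$ were independent of the state \emph{after} step $k$, whereas $s_k$ is independent of the state \emph{before} it. However, a step changes the logarithm of volume in $(\theta,m)$-space by only about $d\gamma$. This limits how much the later states can reveal about the variables $s_k$, so the cancellation holds approximately.

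\subsection{Critical batch size}
\begin{thm}\label{thm:steps}
Suppose that (C1)--(C3) and (A1) hold, and let $b\ge1$. In each of the following cases, the stated guarantee holds for a suitable choice of $\alpha$ and $\beta_1$.

{\em (i) [Variational inequality]} Let $\bar\Delta\ge\max\{\Delta,\epsilon\}$. Algorithm \ref{algo} achieves $\mathrm{VI}(K,\theta)\le\epsilon$ for all $\theta$ with $\|\theta-\bar\theta\|\le D$ in
\[
K=\tO\left(\frac{\sigma^2D^2}{b\epsilon^2}+\sqrt d\left(\frac{\bar\Delta}{\epsilon}\right)^{1/4}\left(\frac{GD}{\epsilon}\right)^{3/2}+\frac{d^2\bar\Delta}{\epsilon}\right)\ \text{steps}.
\]

{\em (ii) [Convex losses]} Let $f$ be convex with a minimizer within distance $D$ of $\bar\theta$, and let $\epsilon\le GD/(2d)$. Run Algorithm \ref{algo} $\lceil\log_2(GD/\epsilon)\rceil$ times, doubling $\alpha$ between runs. Each run returns a uniformly chosen iterate, from which the next run starts. The final output $\hat\theta$ satisfies $\E[f(\hat\theta)]-f^\star\le\epsilon$ after a total of
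\[
\tO\left(\frac{\sigma^2D^2}{b\epsilon^2}+\sqrt d\left(\frac{GD}{\epsilon}\right)^{3/2}\right)\ \text{steps}.
\]

{\em (iii) [Stationary points]} Let $\delta>0$ and $\epsilon\le G/d$. A randomly chosen iterate of Algorithm \ref{algo} is $(\delta,\epsilon)$-stationary with probability at least $3/4$ after
\[
K=\tO\left(\left(1+\frac{\Delta}{\delta\epsilon}\right)\left(\frac{\sigma^2}{b\epsilon^2}+\sqrt d\left(\frac G\epsilon\right)^{3/2}\right)\right)\ \text{steps}.
\]
\end{thm}

For small $\epsilon$, every optimizer has worst-case SFO complexity $\Omega(\sigma^2D^2/\epsilon^2)$ on convex losses, even when $d=1$ \cite{agarwal,marsden}. By the critical batch size we mean the largest $b$ at which the tuned optimizer attains this order, up to logarithmic factors. Theorem \ref{thm:steps}(ii) attains it whenever
\begin{align}\label{cbs}
b\le\frac{\sigma^2}{G^2}\sqrt{\frac{GD}{d\epsilon}} .
\end{align}
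By Theorem \ref{thm:sgd} below, SGD can attain it only for $b=\tO(\sigma^2/G^2)$.

Restarts are not needed for a separation. Part (i) with $\bar\Delta=GD$ and $\epsilon\le GD/d^2$ gives the same SFO complexity for $b\le(\sigma^2/G^2)(GD/(d^2\epsilon))^{1/4}$. In part (iii), the bound on $K$ decreases like $1/b$ up to $b=(\sigma^2/G^2)\sqrt{G/(d\epsilon)}$, compared with $\sigma^2/G^2$ in \cite{cmo,zc}.

\section{Lower Bounds}\label{sec:4}
\subsection{SGD}
The next example is noise-free, so it applies to every batch size.

\begin{thm}\label{thm:sgd}
Let $\epsilon\le GD/15$. There are a convex $G$-Lipschitz function on $\R^2$, with a minimizer of norm $D$, and an exact subgradient oracle with the following property. SGD started at $0$ with any nonnegative learning rates, even random or adaptively chosen ones, satisfies $f(\theta_k)-f^\star>\epsilon$ for all $k<G^2D^2/(432\epsilon^2)$.
\end{thm}

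\subsection{Momentum}
\begin{thm}\label{thm:sharp}
Let $d=1$, $f(\theta)=G|\theta|$, $\bar\theta=0$, and $\sigma=0$. Suppose that $K\ge4$, $\gamma\ge1/K$, and $\chi\le c$. Then Algorithm \ref{algo} satisfies
\[
\frac1K\sum_{k=0}^{K-1}\E[f(\theta_k)-f^\star]\ge\frac{c\,G^2\alpha(1-\beta_1)^{1/3}}{\log^{8/3}K}.
\]
\end{thm}

For this example, only the last term of $U(\theta^\star)$ is nonzero. Hence Theorem \ref{thm:main}(ii) is sharp here up to logarithmic factors.

The role of randomization can be seen from the roots-of-unity cycles of \cite{goujaud}. Identify $\R^2$ with $\mathbb C$, let $\gamma\le1/2$, and put
\[
\omega:=\frac{2\pi}{\lfloor\pi/\sqrt\gamma\rfloor},\qquad \theta_k:=Re^{\mathrm i\omega k},\qquad
g_k:=\frac{(2-\gamma)(1-\cos\omega)-\mathrm i\gamma\sin\omega}{\alpha\gamma}\,\theta_k .
\]
These sequences satisfy the recursion with $s_k\equiv1$. Since $\gamma\le\tan^2(\omega/2)$, the angle between $g_k$ and $\theta_k$ is less than $\omega/2$. Therefore $g_k=\nabla f(\theta_k)$ for $f(\theta):=\max_j\ip{g_j}{\theta}$. Choosing $R$ so that $\|g_k\|=G$ gives $f(\theta_k)-f^\star\ge cG^2\alpha$. Thus the deterministic recursion has periodic orbits with the error of SGD, however close $\beta_1$ is to one.

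\section{Conclusion and Future Work}
Randomized Momentum with $\beta_1$ close to one has a smaller batch-independent error than SGD on nonsmooth losses. In every fixed dimension, this gives a better convergence exponent and a polynomially larger critical batch size.

The gain in \eqref{cbs} requires $GD/\epsilon$ to exceed $d$. Some dependence on $d$ is unavoidable, but we do not know whether $\sqrt d$ is optimal or whether an effective dimension can replace it. Our upper bounds use the random scaling and do not cover Adam. It remains open whether mini-batch noise alone can take the place of this scaling.

\appendix
\section{Appendix}\label{app}
Through Section \ref{app:main} we assume the hypotheses of Theorem \ref{thm:main}. They imply $\gamma\le1/2$ and $\gamma\le\chi$. Put
\begin{gather*}
\eta:=\alpha\gamma,\quad \rho:=\eta\bar G,\quad \ell:=\log K\ge1,\quad N:=\eta K(\sigma^2/b+\chi G^2),\\
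t_k:=\gamma s_k,\quad v_k:=\alpha m_k,\quad f_k:=f(\theta_k),\quad g_k:=\nabla f(\theta_k),\quad F_k:=\nabla f_{B_k}(\theta_k).
\end{gather*}
Since $1\le\gamma K\le\chi K$, we have $\eta\bar G^2\le N$ and $\eta\gamma KG^2\le N$. The state $X_k:=(\theta_k,v_k)$ satisfies
\begin{align}\label{rec}
\theta_{k+1}=\theta_k-s_kv_k,\qquad v_{k+1}=(1-t_k)v_k+\eta s_kF_{k+1},
\end{align}
and $X_0\sim\mathcal N(\bar X,\rho^2I_{2d}/d)$ with $\bar X:=(\bar\theta,0)$. We repeatedly use that $s_k$ is independent of $X_k$, that $\E[s_k^2]=2$, and that $B_{k+1}$ is independent of $(X_k,s_k)$.

\subsection{Lemmas}
\begin{lem}\label{lem:vol}
Fix $B_{k+1}$ and $s_k\ne1/\gamma$. The map $X_k\mapsto X_{k+1}$ is a bijection that multiplies Lebesgue measure by $|1-t_k|^d$. Consequently, each $X_k$ has a density conditionally on the batches. Moreover, $\E\|X_n-\bar X\|^2\le10K^4\rho^2$ for $n\le K$.
\end{lem}

\begin{proof}
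The map is the composition of $(\theta,v)\mapsto(\theta-s_kv,v)$ and
\[
(\theta,v)\mapsto\big(\theta,(1-t_k)v+\eta s_k\nabla f_{B_{k+1}}(\theta)\big).
\]
The first claim follows from Fubini's theorem, which requires only measurability of $\nabla f_{B_{k+1}}$. In particular, $f$ and $\psi$ are almost surely differentiable at all iterates.

Since $\E(1-t_k)^2=1-2\gamma+2\gamma^2\le1-\gamma$, we have $\|v_{k+1}\|_{L^2}\le\|v_k\|_{L^2}+\sqrt2\rho$. Hence $\|v_n\|_{L^2}\le2K\rho$ and $\|\theta_n-\bar\theta\|_{L^2}\le\rho+2\sqrt2K^2\rho\le3K^2\rho$, which gives the last claim.
\end{proof}

An exponential variable $s$ satisfies $\E[h(s)]=\E\int_0^sh(r)\,dr$ for every fixed bounded function $h$. The next lemma allows $h$ to depend on the state after the step.

\begin{lem}[Time reversal]\label{lem:rev}
Let $h_k\colon\R^{2d}\times[0,\infty)\to[-1/2,1/2]$ be measurable functions, which may also depend measurably on the batches. For $n\le K$,
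\[
\sum_{k<n}\E\left[h_k(X_{k+1},s_k)-\int_0^{s_k}h_k(X_{k+1},r)\,dr-h_k(X_{k+1},s_k)^2\right]\le27\,d\gamma K\ell .
\]
\end{lem}

\begin{proof}
Define $Z_k(X,s):=(1+h_k(X,s))\exp(-\int_0^sh_k(X,r)\,dr)$. The function $Z_k(X,s)e^{-s}$ is almost everywhere the derivative of $-\exp(-s-\int_0^sh_k(X,r)\,dr)$. Therefore
\begin{align}\label{one}
\int_0^\infty Z_k(X,s)e^{-s}\,ds=1\quad\text{for every }X .
\end{align}
Let $p_0$ be the density of $X_0$ and let $q$ be the density of $\mathcal N(\bar X,K^4\rho^2I_{2d}/d)$. We claim that
\begin{align}\label{jar}
\E\left[q(X_n)\prod_{k<n}|1-t_k|^dZ_k(X_{k+1},s_k)\right]\le\|p_0\|_\infty .
\end{align}
Condition on the batches, and write the expectation as an integral over $X_0,s_0,\dots,s_{n-1}$. Bound $p_0$ by $\|p_0\|_\infty$ and change variables from $X_0$ to $X_n$ by Lemma \ref{lem:vol}. This gives the upper bound
\[
\|p_0\|_\infty\int q(X_n)\prod_{k<n}Z_k(X_{k+1},s_k)e^{-s_k}\,ds_0\cdots ds_{n-1}\,dX_n .
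\]
In these variables, $X_{k+1}$ depends only on $X_n$ and $s_{k+1},\dots,s_{n-1}$. Integrating out $s_0,s_1,\dots,s_{n-1}$ in this order and using \eqref{one} proves \eqref{jar}.

By Jensen's inequality,
\[
\sum_{k<n}\E\log Z_k(X_{k+1},s_k)\le\E\log\frac{\|p_0\|_\infty}{q(X_n)}+dn\,\E[-\log|1-t_0|].
\]
The first term on the right is at most $4d\ell+5d$ by Lemma \ref{lem:vol}. For the second, $-\log|1-t|$ is at most $2t$ on $[0,1/2]$, has integral at most $2$ on $[1/2,2]$, and is nonpositive for $t\ge2$. On $[1/2,2]$, the density of $t_0$ is at most $\gamma^{-1}e^{-1/(2\gamma)}\le8\gamma$. Hence $\E[-\log|1-t_0|]\le18\gamma$. The lemma follows from $\gamma K\ge1$ and the inequality $\log(1+h)\ge h-h^2$ for $|h|\le1/2$.
\end{proof}

Define
\begin{gather*}
z_k:=\theta_k-\frac{v_k}{\gamma},\qquad T_k:=\frac{\|v_k\|^2}{2\eta},\qquad W_n:=\E\Big[T_0+T_n+\gamma\sum_{k<n}T_k\Big],\\
L_k:=f_k-f_{k+1}-\ip{g_{k+1}}{\theta_k-\theta_{k+1}},\\
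R_k:=\frac\eta2s_k^2\|F_{k+1}\|^2-(1-t_k)L_k+t_k(f_{k+1}-f_k).
\end{gather*}
By \eqref{rec},
\begin{align}\label{avg}
z_{k+1}=z_k-\alpha s_kF_{k+1},\qquad \theta_{k+1}=(1-t_k)\theta_k+t_kz_k .
\end{align}

\begin{lem}\label{lem:id}
For every $u\in\R^d$,
\begin{multline*}
\frac{\gamma}{2\alpha}\|z_{k+1}-u\|^2+f_{k+1}+t_k\ip{g_{k+1}}{\theta_{k+1}-u}\\
=\frac{\gamma}{2\alpha}\|z_k-u\|^2+f_k+R_k-t_k\ip{F_{k+1}-g_{k+1}}{z_k-u}.
\end{multline*}
\end{lem}

\begin{proof}
By \eqref{avg},
\[
\frac{\gamma}{2\alpha}\big(\|z_{k+1}-u\|^2-\|z_k-u\|^2\big)=-t_k\ip{F_{k+1}}{z_k-u}+\frac\eta2s_k^2\|F_{k+1}\|^2 .
\]
Also $t_k(z_k-\theta_{k+1})=(1-t_k)(\theta_{k+1}-\theta_k)$, so
\[
t_k\ip{g_{k+1}}{z_k-u}=t_k\ip{g_{k+1}}{\theta_{k+1}-u}+(1-t_k)(L_k+f_{k+1}-f_k).
\]
Combining the two equalities proves the lemma.
\end{proof}

The next lemma is the cancellation described in Section 3.1.

\begin{lem}\label{lem:key}
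For $n\le K$,
\[
\sum_{k<n}\E\Big[R_k+\frac\eta2s_k\|g_{k+1}-g_k\|^2\Big]\le\frac12W_n+CN .
\]
\end{lem}

\begin{proof}
When treating a single step, we omit the index $k$, mark the index $k+1$ by a prime, and write $F:=F_{k+1}$. Define
\begin{align*}
P&:=(1-t)L+\frac\eta2s(1-s)\|g'\|^2,\\
Q&:=\ip{g-g'}{v-\eta sF}-\gamma L+\frac\eta2(1-2s)\|g'\|^2 .
\end{align*}

\emph{Step 1: reduction to $Q-P$.} By \eqref{rec} and the definition of $L$,
\[
\ip{g'}{v}=\ip{g'}{v'}+t\ip{g'}{v}-\eta s\ip{g'}{F},\qquad \gamma L=\gamma(f_k-f_{k+1})-t\ip{g'}{v}.
\]
Substituting these equalities gives
\begin{align*}
R-(Q-P)={}&\ip{g'}{v'}-\ip gv+(t-\gamma)(f_{k+1}-f_k)+\frac\eta2s^2(\|F\|^2-\|g'\|^2)\\
&+\eta s\ip{g-2g'}{F}+\frac\eta2(3s-1)\|g'\|^2 .
\end{align*}
Averaging over $B_{k+1}$ replaces $F$ by $g'$ in the second line, which then equals
\[
\frac\eta2\big(s\|g\|^2-\|g'\|^2-s\|g-g'\|^2\big).
\]
We have $\E[s\|g\|^2]=\E\|g\|^2$ and $\E[s^2(\|F\|^2-\|g'\|^2)]\le2\sigma^2/b$. Since $|f_{k+1}-f_k|\le sG\|v\|$, we also have $\E|(t-\gamma)(f_{k+1}-f_k)|\le3\gamma G\,\E\|v\|$. After telescoping, the sum in the lemma is at most
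\[
\sum_{k<n}\E[Q_k-P_k]+G\,\E\Big[\|v_0\|+\|v_n\|+3\gamma\sum_{k<n}\|v_k\|\Big]+\frac{\eta G^2}2+\frac{\eta K\sigma^2}b .
\]
As $G\|v_k\|\le T_k/12+6\eta G^2$, the terms after the first total at most $W_n/4+CN$. It remains to prove
\begin{align}\label{goal}
\sum_{k<n}\E[Q_k-P_k]\le\frac14W_n+CN .
\end{align}

\emph{Step 2: the backward curve.} Fix the batch $B_{k+1}$ and the state $X'=(\theta',v')$. They determine $F$ and $g'$. For $0\le r\le1/(2\gamma)$, the state that leads to $X'$ when $s_k=r$ is
\[
v(r):=\frac{v'-\eta rF}{1-\gamma r},\qquad \theta(r):=\theta'+rv(r).
\]
Differentiation gives $d\theta(r)/dr=(v(r)-\eta rF)/(1-\gamma r)$. Put
\begin{align*}
L(r)&:=f(\theta(r))-f(\theta')-\ip{g'}{\theta(r)-\theta'},\\
P(r)&:=(1-\gamma r)L(r)+\frac\eta2r(1-r)\|g'\|^2,\\
Q(r)&:=\ip{\nabla f(\theta(r))-g'}{v(r)-\eta rF}-\gamma L(r)+\frac\eta2(1-2r)\|g'\|^2 .
\end{align*}
If $s\le1/(2\gamma)$, then $P(s)=P$ and $Q(s)=Q$. The function $P(\cdot)$ is Lipschitz, vanishes at $0$, and has derivative $Q(r)$ whenever $f$ is differentiable at $\theta(r)$. For each $r$, Lemma \ref{lem:vol} shows that this is the case for almost every $X'$. By Fubini's theorem, for almost every $X'$,
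\begin{align}\label{ftc}
P(r)=\int_0^rQ(\tau)\,d\tau\qquad(0\le r\le1/(2\gamma)).
\end{align}
Since $X_{k+1}$ has a conditional density, \eqref{ftc} holds almost surely along the run.

Let $\lambda>0$ satisfy $\lambda\eta G^2\le1/2$; it is chosen in Step 4. Define
\[
S:=\min\left\{\frac1{2\gamma},\frac{1}{60\lambda\eta G(G+\|F\|)}\right\},\qquad
h_k(X',r):=\begin{cases}\lambda Q(r)&\text{if }60\lambda G\|v'\|\le1,\ r<S,\\0&\text{otherwise.}\end{cases}
\]
In the first case, $\|v(r)\|\le4/(60\lambda G)$ and $|L(r)|\le2Gr\|v(r)\|$. Hence
\[
|Q(r)|\le2G(\|v(r)\|+\eta r\|F\|)+G\|v(r)\|+\eta rG^2+\frac{\eta G^2}2\le\frac{10+4+1}{60\lambda}+\frac1{4\lambda}=\frac1{2\lambda}.
\]
Thus Lemma \ref{lem:rev} applies. Writing $M_k$ for the expression inside its expectation, we obtain
\begin{align}\label{M}
\sum_{k<n}\E[M_k]\le27\,d\gamma K\ell .
\end{align}

\emph{Step 3: a pointwise bound.} Put
\[
a:=\ip{\nabla\psi(\theta)-\nabla\psi(\theta')}{v},\qquad y:=\gamma\|v\|+\eta(G+\|F\|).
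\]
Since $\theta-\theta'=sv$, the convexity of $\psi$ and $\psi\pm f$ gives
\[
0\le a\le2G\|v\|,\qquad|\ip{g-g'}{v}|\le a,\qquad|L|\le sa .
\]
It follows that
\begin{align}\label{PQ}
|Q|\le a+2(1+s)Gy,\qquad|P|\le sa+2(1+s)^2Gy,\qquad\|v'-v\|\le sy .
\end{align}
We claim that
\begin{align}\label{point}
Q-P-\frac M\lambda\le C\lambda G(1+s)\|v\|a+C(1+s)^3\Big\{\frac\gamma\lambda+\lambda G^2(\|v\|y+y^2)\Big\}.
\end{align}
There are three cases.

(a) Suppose that $60\lambda G\|v'\|\le1$ and $s<S$. By \eqref{ftc}, the left side of \eqref{point} equals $\lambda Q^2$. This is at most $4\lambda G\|v\|a+8\lambda(1+s)^2G^2y^2$.

(b) Suppose that $60\lambda G\|v'\|>1$. Then $M=0$, and the left side is at most
\[
60\lambda G(\|v\|+sy)(|Q|+|P|).
\]
Now use \eqref{PQ} and $ya\le2G\|v\|y$.

(c) Suppose that $60\lambda G\|v'\|\le1$ and $s\ge S$. Then $|M|\le S/2$, so the left side is at most
\[
\frac sS(|Q|+|P|)+\frac{s^3}{2\lambda S^2}.
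\]
Here $1/S\le2\gamma+60\lambda Gy$ and $|Q|+|P|\le C(1+s)^2G(\|v\|+y)$. Expanding and using
\[
\gamma G\|v\|\le\gamma/\lambda+\lambda G^2\|v\|y,\qquad \gamma Gy\le\gamma/\lambda+\lambda G^2y^2
\]
proves \eqref{point} in this case as well.

\emph{Step 4: summation.} Let
\[
V:=\E\Big[\|v_0\|^2+\|v_n\|^2+\sum_{k<n}\big(\gamma\|v_k\|^2+\eta\bar G\|v_k\|+\eta^2\bar G^2\big)\Big].
\]
Since $\E[\|F\|^2\mid X_k,s_k]\le\bar G^2$,
\begin{align}\label{y}
\sum_{k<n}\E\big[(1+s_k)^3(\|v_k\|y_k+y_k^2)\big]\le CV .
\end{align}
Put $w_k:=\|v_k\|v_k$. By \eqref{PQ}, $\|w_{k+1}-w_k\|\le2s_k\|v_k\|y_k+s_k^2y_k^2$. Summation by parts gives
\[
\sum_{k<n}\|v_k\|a_k=\ip{\nabla\psi(\theta_0)}{w_0}-\ip{\nabla\psi(\theta_n)}{w_n}+\sum_{k<n}\ip{\nabla\psi(\theta_{k+1})}{w_{k+1}-w_k}.
\]
By \eqref{y}, the expectation of this sum is at most $CGV$. Moreover,
\[
(1+s)\|v\|a\le(1+\ell)\|v\|a+2G\|v\|^2(s-\ell)_+,\qquad \E(s-\ell)_+=1/K\le\gamma .
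\]
Therefore $\sum_{k<n}\E[(1+s_k)\|v_k\|a_k]\le C\ell GV$. Together with \eqref{M}, \eqref{point}, and \eqref{y}, this yields
\[
\sum_{k<n}\E[Q_k-P_k]\le\frac{Cd\gamma K\ell}{\lambda}+C\lambda\ell G^2V .
\]
Write $\kappa:=\lambda\ell\eta G^2$. The last term is at most
\[
C\kappa\Big(W_n+\bar G\sum_{k<n}\E\|v_k\|+\eta\bar G^2K\Big).
\]
By Young's inequality, $C\kappa\bar G\|v_k\|\le\gamma T_k/8+4C^2\kappa^2\eta\bar G^2/\gamma$. Hence, for an absolute constant $C_0\ge1$,
\[
\sum_{k<n}\E[Q_k-P_k]\le\Big(C_0\kappa+\frac18\Big)W_n+C_0\eta\bar G^2K\Big(\frac{d\ell^2\gamma}{\kappa}+\frac{\kappa^2}{\gamma}+\kappa\Big).
\]
Choose $\lambda$ so that $8C_0\kappa=(d\ell^2\gamma^2)^{1/3}=\sqrt{\chi\gamma}\le\chi$. Then $C_0\kappa\le1/8$ and $\lambda\eta G^2\le1/2$, and each of the three terms in the last parentheses is at most $C\chi$. Since $\eta\bar G^2K\chi\le N$, this proves \eqref{goal}.
\end{proof}

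\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
We have $\E[f_0-f_n]\le\Delta+G\rho\le\Delta+N$ and $2\E[T_0]=\eta\bar G^2\le N$. Apply Lemma \ref{lem:id} with $u=\theta_{k+1}$. Its last term has mean zero, and $z_k-\theta_{k+1}=-(1-t_k)v_k/\gamma$. Hence
\[
\E[T_{k+1}+f_{k+1}]\le\E[(1-\gamma)T_k+f_k+R_k].
\]
Summing gives $W_n\le\Delta+2N+\sum_{k<n}\E[R_k]$. By Lemma \ref{lem:key}, for all $n\le K$,
\begin{align}\label{energy}
\frac12W_n+\frac\eta2\sum_{k<n}\E[s_k\|g_{k+1}-g_k\|^2]\le\Delta+CN,\qquad\sum_{k<n}\E[R_k]\le\Delta+CN .
\end{align}
Dividing the first inequality with $n=K$ by $\eta K$ proves (iii).

Next, apply Lemma \ref{lem:id} with a fixed $u=\theta$. The initialization gives
\[
\frac{\gamma}{2\alpha}\E\|z_0-\theta\|^2=\frac{\gamma}{2\alpha}\big(\|\bar\theta-\theta\|^2+\rho^2+\rho^2/\gamma^2\big)\le\frac{\gamma}{2\alpha}\|\bar\theta-\theta\|^2+N .
\]
Summing and using \eqref{energy}, we obtain
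\begin{align}\label{dist}
\frac{\gamma}{2\alpha}\E\|z_n-\theta\|^2+\gamma\sum_{k<n}\E[s_k\ip{g_{k+1}}{\theta_{k+1}-\theta}]\le\frac{\gamma}{2\alpha}\|\bar\theta-\theta\|^2+2\Delta+CN .
\end{align}
Taking $n=K$ and dividing by $\gamma K$ proves (i), with $2\Delta$ in place of $4\Delta$.

If $f$ is convex, then
\[
s_k(f_k-f^\star)\le s_k\ip{g_{k+1}}{\theta_{k+1}-\theta^\star}+s_k^2G\|v_k\| .
\]
The left side has mean $\E[f_k-f^\star]$, and the last term has mean at most $\E[T_k]+2\eta G^2$. By \eqref{energy}, $K^{-1}\sum_{k<K}\E[T_k]\le(2\Delta+CN)/(\gamma K)$. This proves the first bound in (ii).

For $\theta=\theta^\star$, the sum in \eqref{dist} is nonnegative, so $\E\|z_n-\theta^\star\|^2\le2\alpha KU(\theta^\star)$ for all $n\le K$. By \eqref{avg} and $\E[t_k(1-t_k)]=\gamma-2\gamma^2\ge0$,
\[
\E\|\theta_{k+1}-\theta^\star\|^2\le(1-\gamma)\E\|\theta_k-\theta^\star\|^2+\gamma\E\|z_k-\theta^\star\|^2 .
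\]
Since $\E\|\theta_0-\theta^\star\|^2\le\E\|z_0-\theta^\star\|^2$, induction proves the second bound in (ii). \qed

\subsection{Proof of Theorem \ref{thm:steps}}
(i) Take $\alpha:=2D^2/(\epsilon K)$ and $\gamma:=16\bar\Delta/(\epsilon K)$. The first two terms of \eqref{U} are each at most $\epsilon/4$. Condition \eqref{range} holds if $K\ge16d^2(\bar\Delta/\epsilon)\log^4K$. The remaining term is at most $\epsilon/2$ if
\[
K\ge\frac{C\sigma^2D^2}{b\epsilon^2}\quad\text{and}\quad K^{4/3}\ge C\Big(\frac{GD}\epsilon\Big)^2\Big(\frac{d^2\bar\Delta\log^4K}{\epsilon}\Big)^{1/3}.
\]
All three conditions hold for some $K$ of the stated order.

(ii) Let $J:=\lceil\log_2(GD/\epsilon)\rceil$ and $\epsilon_j:=2^{-j}GD$. Run $j\in\{1,\dots,J\}$ uses $K$ steps with
\[
\alpha_j:=\frac{2D^2}{\epsilon_jK},\qquad\gamma:=\frac{64J}{K},
\]
and returns $\hat\theta_j$, chosen uniformly from $\theta_0,\dots,\theta_{K-1}$. Put $\hat\theta_0:=\bar\theta$. As in (i), there is
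\[
K=\tO\big(\sigma^2D^2/(b\epsilon^2)+\sqrt d\,(GD/\epsilon)^{3/2}+d^2\big)
\]
such that \eqref{range} holds and the last term of \eqref{U} is at most $\epsilon_j/(8J)$ in every run $j$. The term $d^2$ is dominated because $GD/\epsilon\ge d$.

We show by induction that
\[
\E[f(\hat\theta_j)]-f^\star\le\epsilon_j,\qquad D_j^2:=\E\|\hat\theta_j-\theta^\star\|^2\le(1+j/J)D^2 .
\]
Both bounds hold for $j=0$. Apply Theorem \ref{thm:main}(ii) conditionally on $\hat\theta_{j-1}$. The induction hypothesis gives
\[
\E[U(\theta^\star)]\le\frac{D_{j-1}^2}{2\alpha_jK}+\frac{\epsilon_j}{4J}\le\epsilon_j,\qquad D_j^2\le2\alpha_jK\,\E[U(\theta^\star)]\le D_{j-1}^2+\frac{D^2}J .
\]
This completes the induction. Finally, $\epsilon_J\le\epsilon$, and the total number of steps is $JK$.

(iii) For an integer $n\ge100$, take
\[
\gamma:=\frac1n,\qquad\alpha:=\frac{\gamma\delta}{\epsilon},\qquad K:=n\Big\lceil2+\frac{C\Delta}{\delta\epsilon}\Big\rceil .
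\]
Choose $n$ with $n\ge C\{\sigma^2/(b\epsilon^2)+\sqrt d\,(G/\epsilon)^{3/2}\log K+d^2\log^4K\}$. Since $G/\epsilon\ge d$, this is possible with $K$ of the stated order. For large $C$, condition \eqref{range} holds, $\sqrt{2\gamma\sigma^2/b}\le\epsilon/100$, and Theorem \ref{thm:main}(iii) gives
\[
\frac1K\sum_{k<K}\E\|m_k\|^2\le\frac{\epsilon^2}{2\cdot10^4}.
\]
Let $j$ be uniform on $\{0,\dots,K-n-1\}$ and independent of the run, and put $I:=\{j,\dots,j+n-1\}$. Since $K-n\ge K/2$, we have $\E\|m_{j+i}\|\le\epsilon/100$ for $0\le i\le n$. The path length $\sum_{k\in I}\alpha s_k\|m_k\|$ therefore has mean at most $\delta/100$. Moreover,
\[
\sum_{k\in I}t_kg_{k+1}=m_{j+n}-m_j+\sum_{k\in I}t_km_k-\sum_{k\in I}t_k(F_{k+1}-g_{k+1}).
\]
The last sum has second moment at most $2\gamma\sigma^2/b$. Hence the norm of the left side has mean at most $4\epsilon/100$. Also, $\sum_{k\in I}t_k$ has mean $1$ and variance $\gamma\le1/100$.

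By the Markov and Chebyshev inequalities, with probability at least $1-0.01-0.08-0.04>3/4$, the path length is at most $\delta$, $\|\sum_{k\in I}t_kg_{k+1}\|\le\epsilon/2$, and $\sum_{k\in I}t_k\ge1/2$. On this event, $\theta_j$ is $(\delta,\epsilon)$-stationary. \qed

\subsection{Proof of Theorem \ref{thm:sgd}}
Let $A:=G/3$ and $\mu:=2\epsilon/D$, so that $6\mu^2/A^2=216\epsilon^2/(GD)^2\le1$. Define
\[
f(x,y):=\max\{A|y|-\mu x,\ \ 2A|y|+2\mu x-3\mu D,\ \ -\mu D\}.
\]
This function is convex and $G$-Lipschitz, and $f^\star=f(D,0)=-\mu D$. The oracle returns the gradient of an active affine piece. Put $\Phi:=x-(\mu/A)|y|$, and consider one step with learning rate $\alpha\ge0$.

If the third expression is used, the point does not move. If the second is used, $x$ decreases by $2\alpha\mu$ and $|y|$ decreases by at most $2\alpha A$, so $\Phi$ does not increase. If the first is used, $x$ increases by $\alpha\mu$ and the new value of $|y|$ is at least $\alpha A-|y|$. In that case $\Phi$ increases by at most $2\mu|y|/A$, and comparison with the second expression gives $A|y|\le3\mu(D-x)\le3\mu(D-\Phi)$. By induction,
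\[
D-\Phi_k\ge(1-6\mu^2/A^2)^kD\ge(1-6k\mu^2/A^2)D .
\]
Thus $x_k-(\mu/A)|y_k|<D/2$ for $k<A^2/(12\mu^2)=G^2D^2/(432\epsilon^2)$. Since $\mu\le A$, it follows that $f(x_k,y_k)\ge-\mu\Phi_k>f^\star+\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Let $A_k$ be the event that $\theta_k$ and $\theta_{k+1}$ have opposite signs. Given $X_k$, its indicator is nondecreasing in $s_k$, so $\mathbb P(A_k)\le\E[s_k\mathbf 1_{A_k}]$. On $A_k$ we have $|g_{k+1}-g_k|=2G$. Since $\Delta=\sigma=0$, Theorem \ref{thm:main}(iii) gives an absolute constant $C'\ge1$ with
\[
\frac1K\sum_{k<K}\mathbb P(A_k)\le C'\chi .
\]
Let $n:=\lfloor1/(16C'\chi)\rfloor$. For small $\chi$, we have $32\le n\le1/(16\gamma)\le K/16$. Let $j$ be uniform on $\{0,\dots,K-2n-1\}$ and independent of the run. Put
\[
I_1:=\{j,\dots,j+n-1\},\quad I_2:=I_1+n,\quad\tau_i:=\sum_{k\in I_i}s_k,\quad\bar z_i:=\frac1{\tau_i}\sum_{k\in I_i}s_kz_k .
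\]
The probability that $A_k$ occurs for some $k\in I_1\cup I_2$ is at most $4nC'\chi\le1/4$. The probability that $\min\{\tau_1,\tau_2\}<n/2$ is at most $8/n\le1/4$. Consider the event, of probability at least $1/2$, that neither happens.

On this event the gradient is constant along both blocks. By \eqref{avg}, $z_k$ moves monotonically there, with increments of size $\alpha Gs_k$. Hence
\[
|\bar z_1-\bar z_2|\ge|\bar z_1-z_{j+n}|=\frac{\alpha G}{\tau_1}\sum_{k,l\in I_1,\ k\le l}s_ks_l\ge\frac{\alpha G\tau_1}2\ge\frac{\alpha Gn}4 .
\]
Summing $\gamma s_kz_k=\theta_{k+1}-\theta_k+\gamma s_k\theta_k$ over each block gives $|\bar z_1|+|\bar z_2|\le2Y/(\gamma n)$, where
\[
Y:=|\theta_j|+2|\theta_{j+n}|+|\theta_{j+2n}|+\gamma\sum_{k\in I_1\cup I_2}s_k|\theta_k| .
\]
Therefore $\E[Y]\ge\alpha\gamma Gn^2/16$. On the other hand, $\E[Y]\le12K^{-1}\sum_{k<K}\E|\theta_k|$. We conclude that
\[
\frac1K\sum_{k<K}\E[f(\theta_k)]\ge\frac{\alpha\gamma G^2n^2}{192}\ge\frac{c\,\alpha\gamma G^2}{\chi^2}=\frac{c\,G^2\alpha\gamma^{1/3}}{\log^{8/3}K}.
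\]
This completes the proof. \qed

\end{document}
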